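# The Price of Online Rounding for the Group Steiner Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online rounding of a growing fractional solution to the group Steiner problem on a tree with $n$ vertices and groups of size at most $N$. Alon, Awerbuch, Azar, Buchbinder and Naor state that this can be done as well as offline: each edge is bought with probability equal to its weight, and each group is covered with probability $\Omega(1/\log N)$. We show that their rounding does not have this property, and that their algorithm, as specified, has competitive ratio $\Omega(n/\log^2 n)$ on trees of depth two.

Our main result is that no online rounding has this property. If every edge is bought with probability at most $\beta$ times its weight and every group is covered with probability at least $p$, then $\beta/p=\Omega(\log n\log^2N/(\log\log n)^3)$ in the worst case, for $\log^{21}n\le N\le n$. We give a scheme with $\beta/p=O(\log n\log^2N)$. For unrestricted groups the loss is therefore $\log^{3-o(1)}n$ online, compared with $O(\log n)$ offline.

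The lower bound concerns guarantees for individual edges. When the costs are known and only the total cost must be bounded, we give a different rounding that loses $O(\log n(\log\log n)^3)$. It restores the claimed competitive ratios, against an oblivious adversary, up to a factor of $O((\log\log n)^3)$.

**Key Words and Phrases:** Online rounding, group Steiner, lower bounds, competitive analysis, percolation on trees

## 1. INTRODUCTION

In the online group Steiner problem on trees, a rooted tree with edge costs is given in advance. Sets of vertices, called groups, then arrive one at a time. The algorithm must connect some vertex of each group to the root, and its purchases are permanent. We write $n$ for the number of vertices, $k$ for the number of groups, and $N$ for a bound on their size.

This problem is a central application of the two-step approach of [Alon et al. 2006]. The first step maintains an $O(\log n)$-competitive fractional solution whose weights never decrease. The second step treats that solution as a black box and rounds it online. The analysis asserts that the second step is as good as the offline rounding of [Garg et al. 2000], which gives a competitive ratio of $O(\log^2n\log k)$.

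We ask how good the second step can be. The difficulty appears already at a single vertex. Suppose that an edge and its $N$ child edges all have weight $1/N$. A connected rounding with these marginals buys all of them or none of them. Now raise the weight of the parent to 1. The children form a fractionally covered group, but their weights have not changed, so none of them may be bought. The group is covered with probability only $1/N$.

In this example a constant amount of slack in the marginals removes the difficulty. We show that an adversary can recreate it about $\log n\log N$ times above the same set of edges, and that the offline integrality gap must be paid each time.

### 1.1 Previous work

The offline rounding of [Garg et al. 2000] respects the edge weights and covers each group with probability $\Omega(1/\log N)$. Repetition covers all groups at a loss of $O(\log N\log k)$. An integrality gap of $\Omega(\log^2n/(\log\log n)^2)$ was proved in [Halperin et al. 2007]. To our knowledge, no stronger lower bound was known for rounding this relaxation online. A constant-factor separation between online and offline rounding is known for edge cover [Byrka and Shin 2025]. Recent unconditional lower bounds for randomized online set cover [Doron-Arad and Naor 2026; Levin 2026] bound the competitive ratio on stars.

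The online rounding in question appears in Section 4.2 of [Alon et al. 2006]; we use the statement numbers of the authors' full version. Lemma 10 there gives the marginals and Lemma 12 gives the coverage probability. The proof of the latter takes two edges to be independent once their lowest common ancestor edge is known to be bought. This fails, because both edges depend on *when* the ancestor was bought. The rounding for facility location and multicast in that paper is a different one and is not affected.

The group Steiner result has been used as a black box in, among others, [Chakrabarty et al. 2015; Haeupler et al. 2020; Filtser 2021; Grigorescu et al. 2022]. We know of no earlier report of the error. An unrelated error, in an online rounding for node-weighted Steiner problems, is discussed in [Borst et al. 2024].

### 1.2 Results

A *$(\beta,p)$-scheme* is an online rounding that buys each edge with probability at most $\beta$ times its current weight and covers each group with probability at least $p$. Its *loss* is $\beta/p$. The adversary is oblivious throughout. We prove the following.

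- The group Steiner algorithm of [Alon et al. 2006], with its own fractional solution and its shortest-path fallback, has competitive ratio $\Omega(n/\log^2n)$ on trees of depth two (Theorem 3).
- As a function of $N$ alone, the optimal loss lies between $N/2$ and $N$ (Theorem 5).
- For $\log^{21}n\le N\le n$, the optimal loss is $\Omega(\log n\log^2N/(\log\log n)^3)$ and $O(\log n\log^2N)$. For schemes that must cover all of $n^3$ groups, both bounds grow by a factor of $\log n$ (Theorems 4 and 8).
- If the costs are known in advance, there is a rounding that covers each group with probability at least $1/2$ at $O(\log n(\log\log n)^3)$ times the fractional cost. It gives competitive ratio $O(\log^2n\log k\,(\log\log n)^3)$ on trees, and $O(\log n)$ times this in general graphs (Theorems 14 and 15).

Offline, a guarantee for every cost function is equivalent by duality to a guarantee on the marginals [Carr and Vempala 2002]. The last two results show that online this equivalence fails by a factor of $\log^{2-o(1)}n$. They also mark the scope of our lower bounds, which limit $(\beta,p)$-schemes and not the competitive ratio of the problem itself.

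### 1.3 Organization

Section 2 gives the model and two standard tools. Section 3 contains the counterexample. Section 4 proves the upper and lower bounds for $(\beta,p)$-schemes. Section 5 treats known costs, and Section 6 lists open questions.

## 2. PRELIMINARIES

Let $T$ be a tree with root $r$. We identify a vertex $v\ne r$ with the edge above it. We write $v^-$ for its parent and $P(v)$ for the set of edges on the path from $r$ to $v$. A *rooted subtree* is a connected subgraph containing $r$. It *covers* a group if it contains a vertex of the group. Logarithms are binary, and $N,k\ge2$.

A weight vector $w\in[0,1]^E$ *supports* a group $g$ if a unit flow from $r$ to $g$ fits within the capacities $w$. Replacing $w_e$ by $\min_{a\in P(e)}w_a$ does not change which groups are supported. We call this operation *capping*.

An *input* is a sequence $(w(t),g_t)$, $t=1,2,\ldots$, such that $w(t)$ is coordinatewise nondecreasing in $t$, $w(t)$ supports $g_t$, and $|g_t|\le N$. A *scheme* knows $T$ and $N$. After seeing both $w(t)$ and $g_t$, it outputs a random rooted subtree $C(t)\supseteq C(t-1)$. (If disconnected edges are bought, let $C(t)$ be the component of the root.) It is a *$(\beta,p)$-scheme* if for every input, every $t$ and every edge $e$,
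$$\Pr[e\in C(t)]\le\beta w_e(t),\qquad \Pr[C(t)\text{ covers }g_t]\ge p .$$
Lemmas 10 and 12 of [Alon et al. 2006] together assert the existence of a $(1,\Omega(1/\log N))$-scheme.

Let $\pi:V\to(0,1]$ satisfy $\pi_r=1$ and $\pi_v\le\pi_{v^-}$. A *$\pi$-sample* contains $r$, and contains each child $v$ of a sampled vertex independently with probability $\pi_v/\pi_{v^-}$. This is the rounding of [Garg et al. 2000]. We use the second moment estimate in the form familiar from [Lyons 1992].

**Lemma 1.** *Let $f$ be a flow of value $F>0$ from $r$ to $g$. Suppose that every $v\in g$ at which flow ends satisfies $\sum_{e\in P(v)}f_e(1/\pi_e-1/\pi_{e^-})\le\rho$. Then a $\pi$-sample covers $g$ with probability at least $F/(F+\rho)$.*

*Proof.* Let $\phi_v$ be the flow ending at $v$, and let $X$ be the sum of $\phi_v/\pi_v$ over sampled vertices. Then $\mathbf E X=F$. Two vertices $u,v$ with lowest common ancestor $z$ are both sampled with probability $\pi_u\pi_v/\pi_z$. Expanding $1/\pi_z$ as a telescoping sum along $P(z)$ gives
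$$\mathbf E X^2=F^2+\sum_e f_e^2\,(1/\pi_e-1/\pi_{e^-})\le F^2+F\rho .$$
Now use $\Pr[X>0]\ge(\mathbf EX)^2/\mathbf EX^2$. □

**Lemma 2.** *A $(\beta,p)$-scheme yields a scheme that covers every group and, by time $t$, buys each edge $e$ with probability at most $(\beta R_t+1)w_e(t)$, where $R_t=\lceil 2\ln(t+1)/p\rceil$. The same holds if the bounds on the marginals are replaced by bounds on the expected cost relative to $c\cdot w(t)$.*

*Proof.* At time $t$ take the union of $R_t$ independent runs, where each new run first replays the input. If $g_t$ is still uncovered, buy a random path drawn from a unit flow to $g_t$. This happens with probability at most $(t+1)^{-2}$. The extra paths therefore contain $e$ with probability at most $\sum_{s\le t}(s+1)^{-2}w_e(s)\le w_e(t)$. □

Finally, the edges of $T$ can be partitioned into descending *heavy paths* so that every $P(v)$ meets at most $1+\log n$ of them [Sleator and Tarjan 1983].

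## 3. A COUNTEREXAMPLE

We first recall the algorithm of [Alon et al. 2006, Sections 3 and 4.2].

Its fractional part keeps a guess $\alpha$ for the optimum. The guess starts at the minimum edge cost and is doubled when it proves too small. Edges costing more than $\alpha$ are ignored, and edges costing less than $\alpha/m$ are bought, where $m=|E|$. The other edges start at weight $1/m^2$. While the current group is unsupported, every edge $e$ of a minimum cut has its weight multiplied by $1+1/c_e$.

A rounding *trial* follows the capped weights and processes their increases from the root downward. When $w_e$ rises to $w'_e$ and the parent of $e$ is present, it buys $e$ with probability $(w'_e-w_e)/(w'_{e^-}-w_e)$. Here weights are truncated at 1 and the root has weight 1. A trial holds each edge with probability equal to its capped weight, and it never buys an edge whose capped weight is unchanged. The algorithm takes the union of $O(\log k\log N)$ independent trials. If they all miss a group, it buys a shortest path to that group.

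**Theorem 3.** *Let $n$ be sufficiently large. If this algorithm uses at most $R\le n^{1/3}$ trials, its competitive ratio on $n$-vertex trees of depth two is $\Omega(n/R)$. With the prescribed number of trials it is $\Omega(n/\log^2n)$.*

*Proof.* Let $M=16R$, and let $A$ be the least power of two with $A\ge4M+6$. The root has the following children:

- hubs $a_1,\dots,a_M$ of cost 2, where $a_i$ has leaf children $b_{i1},\dots,b_{iM}$ of cost 2;
- leaves $z_1,\dots,z_q$ of cost 1, where $q=n-M^2-M-2\ge n/2$;
- one leaf $y$ of cost $A/2+1$.

The adversary first requests $\{y\}$. It then requests the *columns* $\{b_{1j},\dots,b_{Mj}\}$ for $j=1,\dots,M$. Finally it requests $\{b_{11},\dots,b_{1M},z_s\}$ for $s=1,\dots,q$. Buying $y$, $a_1$ and the children of $a_1$ serves all requests at cost at most $A=O(R)$. Thus the first request raises $\alpha$ to $A$, and $\alpha$ never changes again. No edge costs less than $\alpha/m$.

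Let $\eta$ be the least number of the form $(3/2)^i/m^2$ that is at least $1/M$. Then $\eta<2/M$. A column is reached by $M$ disjoint paths of two edges, and a minimum cut takes a lighter edge from each path. However ties are broken, the first column raises its leaves and all hubs to weight $\eta$. Each later column raises only its own leaves, again to $\eta$.

After a column is processed, each of its leaves has the same marginal as its hub. A trial that holds a hub therefore covers every column on arrival. Hubs are rounded independently, so the first trial holds a hub with probability at least $1-(1-\eta)^M\ge1-1/e$. The probability that some trial holds $a_1$ after the columns is at most $R\eta\le1/8$. Hence, with probability at least $1/2$, no column triggers the fallback and no child of $a_1$ is bought. Assume this event.

The children of $a_1$ have total weight $M\eta\ge1$. In the last stage, a minimum cut of weight less than 1 must therefore contain $a_1$, and so contains none of its children. Their weights stay at $\eta$, and no trial ever buys one of them. The fallback does not buy one either, since $z_s$ is cheaper. So the algorithm buys every $z_s$, and its expected cost is at least $q/2\ge n/4$. □

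Requesting $\{b_{11},\dots,b_{1M}\}$ after the columns gives a supported group of size $M$ that a trial covers with probability less than $2/M$. This refutes Lemma 12 of [Alon et al. 2006] directly.

The proof also applies if trials are added as the number of requests grows and each new trial replays the input. If new trials instead start from the current weights, the adversary first repeats $\{y\}$ until it reaches a window of $n$ requests in which no trial is added. One of the first $R+1$ windows has this property.

## 4. ROUNDING WITH BOUNDED MARGINALS

### 4.1 An Algorithm

We maintain an exact offline sample for the current weights, and buy every edge that ever belongs to it. The samples at different times share their coins, so that they change rarely.

Cap the weights and let $L=\lceil\log N\rceil$. For $0\le j\le L$ let $T_j(t)=\{e:w_e(t)>2^{-j-1}\}$. These rooted subtrees grow with both $j$ and $t$. The *rank* of $e\in T_L(t)$ is the least $j$ with $e\in T_j(t)$, and the root has rank 0. Put $\pi_e=2^{-\mathrm{rank}(e)}$, so that $w_e\le\pi_e<2w_e$.

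Toss one fair coin for each pair $(j,Q)$, where $0\le j<L$ and $Q$ is a heavy path. At time $t$ do the following for every $e\in T_L(t)$.

> (1) For each $j<\mathrm{rank}(e)$, let $Q_j$ be the heavy path containing the first edge of $P(e)$ outside $T_j(t)$. The pairs $(j,Q_j)$ form the *key* of $e$.
>
> (2) If all coins in the key are heads, call $e$ *active* and buy it.

**Theorem 4.** *This is an $(O(\log n\log N),\Omega(1/\log N))$-scheme, so its loss is $O(\log n\log^2N)$. For inputs of length at most $k$ there is an $(O(\log n\log^2N\log k),1)$-scheme.*

*Proof.* Fix $t$. The key of an edge $e$ on the heavy path $Q$ consists of the key of $e^-$ and the pairs $(j,Q)$ with $\mathrm{rank}(e^-)\le j<\mathrm{rank}(e)$. Ranks do not decrease along $Q$, so each pair is introduced by at most one edge. The active edges are therefore a $\pi$-sample of $T_L(t)$.

Take a unit flow to $g_t$. At most $1/(2N)$ of it ends at any vertex outside $T_L(t)$, so a flow $f$ of value at least $1/2$ stays inside. The term $f_e(1/\pi_e-1/\pi_{e^-})$ is at most 1, and it vanishes unless the rank changes at $e$. Lemma 1 with $\rho=L$ gives $p\ge1/(2L+1)$.

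Now fix $e$ and $j$. As time passes, the first edge of $P(e)$ outside $T_j$ moves downward and may finally cease to exist. So the $j$th entry of the key changes at most $1+\log n$ times, and $e$ has at most $1+L(1+\log n)$ different keys. A key used at time $s\le t$ is all heads with probability less than $2w_e(s)\le2w_e(t)$. A union bound gives the claimed $\beta$. The last assertion follows from Lemma 2. □

### 4.2 A Lower Bound in Terms of the Group Size

We first show the mechanism of the lower bound in its simplest form. When the weight of a level rises sharply, a typical new group passes through vertices of that level that the scheme did not hold. Everything bought earlier below that level is useless for such a group.

**Theorem 5.** *On the complete $N$-ary tree of depth $N+1$, every $(\beta,p)$-scheme has $\beta/p\ge N/2$. On every tree there is an $(N,1)$-scheme.*

*Proof.* For the upper bound, buy all edges of capped weight at least $1/N$. Some vertex of each supported group receives flow at least $1/N$, so its path is bought.

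For the lower bound, use phases $t=0,\dots,N$. In phase $t$, levels $1,\dots,t$ have weight 1 and all other levels have weight $1/N$. The adversary requests every group obtained by choosing a vertex $u$ on level $t$ and one leaf under each child of $u$. These groups are supported. Let $C_t$ be the scheme's tree at the end of phase $t$, and let $d_t$ be the expected fraction of the leaves that lie in $C_t\setminus C_{t-1}$.

Take a uniformly random group of phase $t\ge1$. If $C_t$ covers it, then either $u\in C_{t-1}$ or one of its $N$ leaves lies in $C_t\setminus C_{t-1}$. Hence $p\le\beta/N+Nd_t$. Leaves always have weight $1/N$, so $\sum_td_t\le\beta/N$. Summing over $t=1,\dots,N$ gives $Np\le2\beta$. □

### 4.3 The Main Lower Bound

We strengthen the construction in two ways. The groups now branch on many levels, and these levels move down one at a time, which multiplies the number of phases. Below them we place the random instance of [Halperin et al. 2007], which must then be solved afresh in each phase.

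Let $n$ be large and let $\log^{21}n\le N\le n$. Set
$$K=\lceil\log n\rceil^5,\qquad h=\Big\lfloor\frac{\log N}{4\log 2K}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{\log n}{4\log 2K}\Big\rfloor,\qquad D=h+\ell .$$
Then $h\ge1$, $h=\Theta(\log N/\log\log n)$ and $\ell=\Theta(\log n/\log\log n)$. Let $T$ be the complete $2K$-ary tree of depth $D+h$. It has at most $2n^{3/4}\le n$ vertices. Let $V_i$ be its $i$th level.

**Weights.** There are phases $t=0,\dots,h\ell$, each with a binary word $\sigma^t$ of length $D$. Start from $\sigma^0=1^h0^\ell$. Obtain $\sigma^t$ from $\sigma^{t-1}$ by replacing one occurrence of $10$, in positions $i_t$ and $i_t+1$, by $01$. Each step removes exactly one of the $h\ell$ inversions, so all steps are possible. Let $a_i(t)$ be the number of ones among the first $i$ letters of $\sigma^t$. The weights in phase $t$ are
$$K^{-a_i(t)}\ \text{ on }V_i\quad(1\le i\le D),\qquad 2K^{-h-j}\ \text{ on }V_{D+j}\quad(1\le j\le h).$$
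Thus phase $t$ multiplies the weights on level $i_t$ by $K$ and changes nothing else.

**Groups.** A random group of phase $t$ is generated as follows.

> (1) Start with the root. For $i=1,\dots,D$, every chosen vertex on level $i-1$ chooses a uniformly random set of $K^{\sigma^t_i}$ children. Call the resulting subtree the *skeleton*.
>
> (2) On the last $h$ levels, choose each child of a chosen vertex independently with probability $1/2$.
>
> (3) The group consists of the chosen leaves of $T$.

The skeleton has $K^{a_i(t)}$ vertices on level $i$, and all vertices of a level are equally likely to belong to it. The group has at most $K^h(2K)^h\le N$ members. For a rooted subtree $F$, let $\mathrm{miss}_t(F)$ be the probability that $F$ does not cover the group.

**Lemma 6.** *For each phase $t$ there is a list of $n^2$ groups of size at most $N$, supported by the weights of that phase, such that every rooted subtree $F$ covering all of them has $\mathrm{miss}_t(F)<2/n$.*

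*Proof.* Call an outcome *regular* if every chosen vertex on levels $D,\dots,D+h-1$ has at least $(1-\frac1{2h})K$ chosen children. By the Chernoff bound, an outcome is irregular with probability at most $n\exp(-K/8h^2)\le1/n$.

In a regular outcome, split a unit flow equally among the chosen children at each vertex. A chosen edge on level $i\le D$ carries $K^{-a_i(t)}$. A chosen edge on level $D+j$ carries at most $K^{-h-j}(1-\frac1{2h})^{-h}\le2K^{-h-j}$. So the group is supported.

Draw $n^2$ independent groups conditioned on regularity. If $\mathrm{miss}_t(F)\ge2/n$, then $F$ misses each of them with probability at least $1/n$, and covers all of them with probability at most $e^{-n}$. There are at most $2^n$ rooted subtrees, so a suitable list exists. □

The input presents these lists phase by phase, and its length is at most $n^3$. The next lemma is a version of the estimate behind the integrality gap of [Halperin et al. 2007]. We give a short proof of the form we need.

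**Lemma 7.** *Fix a rooted subtree $F$ and a skeleton whose last level is $U$. For $0\le j\le h$, let $F_j$ be the set of vertices of $F\cap V_{D+j}$ that lie in or below $U$, and let $x_j=2^{-j}|F_j|$. Given this skeleton, $F$ misses the group with probability at least $\exp\big(-4h^{-2}\sum_{j=1}^hx_j\big)$.*

*Proof.* We may assume $x_h>0$, and then all $x_j$ are positive. For $v\in F_j$, let $e^{-y(v)}$ be the probability that no vertex of $F_h$ in the subtree of $v$ is chosen, given that $v$ is chosen. Then $y(v)=\infty$ on $F_h$, and on the other levels
$$y(v)=\sum_{u\in F:\ u^-=v}\varphi(y(u)),\qquad \varphi(y)=-\ln\frac{1+e^{-y}}2 .$$
Let $\psi(y)=2y/(4+y)$, with $\psi(\infty)=2$. We have $\varphi\le\psi$, since both vanish at 0 and
$$\varphi'(y)=\frac1{1+e^y}\le\frac8{(4+y)^2}=\psi'(y).$$
Put $Y_j=2^{-j}\sum_{v\in F_j}y(v)$. Since $\psi$ is concave, $Y_{j-1}\le2x_j\,\psi(Y_j/x_j)$. Equivalently,
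$$\frac1{Y_{j-1}}\ge\frac1{Y_j}+\frac1{4x_j}.$$
Summing over $j$ and applying the Cauchy–Schwarz inequality gives $1/Y_0\ge h^2/(4\sum_{j=1}^h x_j)$. The probability in question is $e^{-Y_0}$. □

**Theorem 8.** *Let $n$ be sufficiently large and let $\log^{21}n\le N\le n$. There is a tree with at most $n$ vertices on which the following hold, even for inputs of length at most $n^3$.*

*(1) Every $(\beta,1)$-scheme has $\beta=\Omega\big(\log^2n\log^2N/(\log\log n)^3\big)$.*

*(2) Every $(\beta,p)$-scheme has $\beta/p=\Omega\big(\log n\log^2N/(\log\log n)^3\big)$.*

*Proof.* Part (2) follows from part (1) and Lemma 2. For part (1), we may assume $\beta\le\log^4n$. Run the scheme on the input above, and let $C_t$ be its tree at the end of phase $t$. For $t\ge1$ and $i=i_t$ define
$$A_t=K^{a_i(t)}\,\frac{|C_{t-1}\cap V_i|}{|V_i|},\qquad Z_t=\sum_{j=1}^hK^{h+j}\,\frac{|(C_t\setminus C_{t-1})\cap V_{D+j}|}{|V_{D+j}|}.$$
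In phase $t-1$, level $i$ had weight $K^{-a_i(t)-1}$. Hence $\mathbf EA_t\le\beta/K=o(1)$. The sets $C_t\setminus C_{t-1}$ are disjoint and the weights of the last $h$ levels never change, so
$$\sum_{t=1}^{h\ell}\mathbf EZ_t\le\sum_{j=1}^hK^{h+j}\cdot2\beta K^{-h-j}=2h\beta .$$
Choose $t$ with $\mathbf EZ_t\le2\beta/\ell$. By Markov's inequality, with positive probability both $A_t\le1/4$ and $Z_t\le4\beta/\ell$. Fix such an outcome in which all requested groups are covered.

Now draw a fresh random skeleton of phase $t$, with last level $U$. The expected number of its vertices in $C_{t-1}\cap V_i$ is $A_t$. Let
$$X=\sum_{j=1}^h2^{-j}\,\big|\{v\in(C_t\setminus C_{t-1})\cap V_{D+j}: v\text{ lies below }U\}\big| .$$
A vertex of $V_{D+j}$ lies below $U$ with probability $K^h/(2K)^D$, so $\mathbf EX=Z_t$. Therefore, with probability at least $1/2$, the skeleton avoids $C_{t-1}\cap V_i$ and $X\le16\beta/\ell$.

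For such a skeleton, no vertex of $C_{t-1}$ lies below $U$, because $C_{t-1}$ is a rooted subtree. So $X$ equals the sum $\sum_{j=1}^hx_j$ of Lemma 7 for $F=C_t$. Lemmas 6 and 7 give
$$\frac2n>\mathrm{miss}_t(C_t)\ge\frac12\exp\Big(-\frac{64\beta}{h^2\ell}\Big).$$
Hence $\beta>h^2\ell\ln(n/4)/64$, which is the claimed bound. □

The input in this proof does not depend on the scheme, and nothing is assumed about running time.

## 5. ROUNDING WITH KNOWN COSTS

We now suppose that the costs $c$ are known, and ask only for a bound on the expected total cost. The scheme may then buy a cheap edge far more often than its weight suggests.

We contract edges of cost zero and ignore steps whose group contains the root. Thus all costs are positive and $c\cdot w(1)>0$.

### 5.1 Reducing the Depth

**Lemma 9.** *At the loss of a factor 4 in cost, we may assume that groups consist of leaves and that all leaves have depth $h=2^H$, where $H\ge1$ and $h=O(\log n)$. The new tree has polynomial size and nonnegative costs, and the edges at its root have positive cost.*

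*Proof.* Cap the weights. For a vertex $v$ on a heavy path $Q$, let $d(v)$ be the cost of the prefix of $Q$ ending at $v$. Split $Q$ into *segments* on which $s=\lceil\log d(v)\rceil$ is constant. The new tree has the root and one vertex for each segment. The parent of a segment of $Q$ is the segment containing the vertex from which $Q$ hangs, or the root if $Q$ hangs from the root. The depth is at most $1+\log n$. Give a segment cost $2^s$ and the weight of its first vertex.

To buy a segment, we buy $Q$ down to the end of that segment. This maps rooted subtrees to rooted subtrees, preserves inclusion, and does not increase cost. Map each group to the segments containing its members. All vertices represented in or below a segment lie in the subtree of $T$ at its first vertex, so supported groups remain supported.

For a threshold $\theta$, the edges of $Q$ with weight above $\theta$ form a prefix, say of cost $d$. The segments of $Q$ with weight above $\theta$ have distinct costs $2^s<2d$, and so cost at most $4d$ in total. Integrating over $\theta$ shows that the fractional cost grows by a factor of at most 4.

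Finally, let $h$ be the least power of two exceeding the depth. Attach to each segment a path of cost 0 and weight 1 ending at depth $h$, and move group membership to the end of that path. □

### 5.2 The Algorithm

We grow an auxiliary tree $\widehat T$ whose vertices are *copies* of vertices of $T$. The parent of a copy of $u$ is a copy of $u^-$. The sampling probability of a copy is fixed when the copy is created, so $\widehat T$ can be sampled online exactly as it would be offline. The task is to create few copies while keeping short paths, in the sense of Lemma 1, to all leaves. Trees with copies were used for a different purpose in [Haeupler et al. 2021], and the dyadic schedule below resembles the bin hierarchy of [Afek et al. 1996].

Each leaf $v$ has a *mass* $\mu_v$. For any vertex $u$, let $\mu_u$ be the total mass of the leaves in its subtree. Initially the leaves have equal masses and $\mu_r=c\cdot w(1)$, and $\widehat T$ has one copy of each vertex. The *label* of a copy of $u$ is the value of $\mu_u$ at its creation. The latest copy of $u$ is called *current*, and $\lambda_u$ denotes its label.

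Let $s(j)$ be the largest power of two dividing $j$. The *block* $B(u)$ of a vertex $u$ at depth $j\ge1$ consists of $u$ and its descendants at depths less than $j+s(j)$. Put $\varepsilon=1/(2H+2)$. We use two operations.

> **Rebuild**$(u)$: Create a copy of each vertex of $B(u)$, from the top down, and attach it to the current copy of its parent.
>
> **Raise**$(v)$, for a leaf $v$: Multiply $\mu_v$ by $1+\varepsilon$. Then scan $P(v)$ from the top down, and call Rebuild$(u)$ whenever $\mu_u>(1+\varepsilon)\lambda_u$.

Between calls to Raise, every vertex $u\neq r$ satisfies
$$\lambda_u\le\mu_u\le(1+\varepsilon)\lambda_u. \tag{1}$$
For a leaf $v$ and $a\in P(v)$, let $\lambda_a^v$ be the label of the copy of $a$ on the path to the current copy of $v$. That copy of $a$ need not be current. When $w(t)$ arrives, we do the following.

> (1) While some leaf $v$ has $\sum_{a\in P(v)}c_aw_a(t)/\lambda_a^v>1$, call Raise$(v)$.
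>
> (2) For each new copy $x$ of a vertex $u$, define $\pi_x$ by $1/\pi_x=1/\pi_{x^-}+c_u/\mathrm{label}(x)$.
>
> (3) Extend the $\pi$-sample of $\widehat T$ to the new copies, and buy every edge that has a sampled copy.

At time 1, the initial copies count as new. The tree $\widehat T$ and its labels depend only on the input. Lemma 13 will show that step (1) terminates.

### 5.3 Analysis

**Lemma 10.** *The group $g_t$ is covered with probability at least $1/2$. The expected cost is at most the sum of the labels of all non-root copies.*

*Proof.* Take a unit flow to $g_t$, and send the share of each leaf to its current copy. The flow through any copy of $a$ is at most $w_a(t)$. By step (1), Lemma 1 applies in $\widehat T$ with $\rho=1$. For the cost, a copy $x$ of $u$ satisfies $c_u\pi_x\le\mathrm{label}(x)$. □

**Lemma 11.** *At any time, the sum of the labels is $O(hH^2)\,\mu_r$.*

*Proof.* The initial labels sum to $O(h)\mu_r$. If $u$ has depth $j$, then Rebuild$(u)$ creates labels of total value at most $s(j)\mu_u$. Between two such calls, $\mu_u$ grows by a factor of more than $1+\varepsilon$. So all calls to Rebuild$(u)$ contribute at most $(1+1/\varepsilon)s(j)\mu_u$, where $\mu_u$ is the present mass. The masses on each level sum to $\mu_r$, and $\sum_{j=1}^hs(j)\le h(H+1)$. □

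The next lemma says that little mass is added under an outdated label.

**Lemma 12.** *Let $a\ne r$ and $x>0$. Consider the calls Raise$(v)$ such that $a\in P(v)$ and $\lambda_a^v\le x$ at the start of the call. Together they add mass at most $3x$.*

*Proof.* We first show that after every Rebuild, for every $u\neq r$,
$$\text{the current copies of all vertices of }B(u)\text{ lie in the subtree of the current copy of }u. \tag{2}$$
If $0<d<s(j)$, then $s(j+d)=s(d)$ and $d+s(d)\le s(j)$. Hence $u\in B(u')$ implies $B(u)\subseteq B(u')$. Consider a call Rebuild$(u')$ whose block meets $B(u)$. If $u\in B(u')$, then all of $B(u)$ is recreated and (2) holds. Otherwise $u'$ and its parent lie in $B(u)$. The new copies then hang from the current copy of that parent, and (2) is preserved.

Fix any finite initial part of the execution. Call a vertex in the subtree of $a$ *informed* if its current copy lies in the subtree of a copy of $a$ with label greater than $x$. We may assume that the initial label of $a$ is at most $x$, since otherwise there are no calls to consider. Let $j_0$ be the depth of $a$, and put $j_{i+1}=j_i+s(j_i)$ until depth $h$ is reached. The value $s(j_i)$ at least doubles in each step, so there are at most $H$ steps.

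Let $u$ be a descendant of $a$ at depth $j_{i+1}$, and let $z$ be its ancestor at depth $j_i$. Then $u^-\in B(z)$. By (2), when a copy of $u$ is created, $u$ is informed exactly if $z$ is informed at that time. The labels of $a$ never decrease. By induction on $i$, a vertex at depth $j_i$ stays informed once it is informed, and $u$ is not informed before $z$.

For a vertex $u$ at one of these depths, let $\tau_u$ be the call to Raise during which it becomes informed, or the last call if this never happens. Let $m_u$ be its mass at the end of $\tau_u$. For $u$ and $z$ as above, we claim that
$$m_u\le(1+\varepsilon)^2\cdot(\text{mass of }u\text{ at the end of }\tau_z).$$
This is clear if $\tau_u=\tau_z$. Otherwise no copy of $u$ is created in the calls strictly between $\tau_z$ and $\tau_u$. By (1), the mass of $u$ grows by a factor of at most $1+\varepsilon$ during those calls. The call $\tau_u$ contributes at most one more such factor, which proves the claim.

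Summing over the vertices $u$ below $z$ gives $\sum_um_u\le(1+\varepsilon)^2m_z$. Also $m_a\le(1+\varepsilon)^2x$, by (1). Therefore the leaves in the subtree of $a$ satisfy
$$\sum_vm_v\le(1+\varepsilon)^{2H+2}x\le3x .$$
The calls in the statement that raise $v$ occur no later than $\tau_v$, so they add mass at most $m_v$. □

**Lemma 13.** *Throughout the first $t$ steps, $\mu_r=O(H)\,c\cdot w(t)$.*

*Proof.* Put $b_a=c_aw_a(t)$. Define $\gamma_a(x)=\min\{1,b_a/x\}$ for $0<x\le2hb_a$, and $\gamma_a(x)=0$ for larger $x$. Weights never decrease, so every call Raise$(v)$ starts with $\sum_{a\in P(v)}b_a/\lambda_a^v>1$. The terms with $\lambda_a^v>2hb_a$ sum to at most $1/2$. Hence
$$\sum_{a\in P(v)}\gamma_a(\lambda_a^v)\ge\tfrac12 .$$
If the call adds mass $\Delta$, charge $2\Delta\,\gamma_a(\lambda_a^v)$ to each $a\in P(v)$. The charges pay for all added mass.

For $0<\theta<1$, the inequality $\gamma_a(x)>\theta$ implies $x\le b_a\min\{2h,1/\theta\}$. By Lemma 12, the total charge to $a$ is at most
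$$2\int_0^13b_a\min\{2h,1/\theta\}\,d\theta=6b_a(1+\ln2h).$$
Sum over $a$ and add the initial mass $c\cdot w(1)$. □

Each Raise multiplies a leaf mass by $1+\varepsilon$, and $c\cdot w(1)$ is at least the smallest positive cost. Lemma 13 therefore bounds the number of calls by a polynomial in $n$ and the bit length of the costs. Combining Lemmas 9, 10, 11 and 13 gives the following.

**Theorem 14.** *For every $n$-vertex tree with known costs $c$, there is a polynomial-time scheme that covers each $g_t$ with probability at least $1/2$ and satisfies $\mathbf E\,c(C(t))=O(\log n(\log\log n)^3)\,c\cdot w(t)$ at every time $t$.*

**Theorem 15.** *Against an oblivious adversary, the online group Steiner problem has a randomized algorithm with competitive ratio $O(\log^2n\log k\,(\log\log n)^3)$ on trees and $O(\log^3n\log k\,(\log\log n)^3)$ on undirected graphs with edge costs.*

*Proof.* By [Alon et al. 2006, Theorem 3], one can deterministically maintain nondecreasing weights that support all groups seen so far and cost $O(\log n)$ times the fractional optimum. Truncate them at 1, and apply Theorem 14 and Lemma 2. This proves the bound for trees.

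For a general graph, sample a dominating tree metric with expected stretch $O(\log n)$ [Fakcharoenphol et al. 2003]. Then apply the reduction of [Alon et al. 2006, Section 4.3], which uses the tree algorithm only as a black box. □

## 6. CONCLUDING REMARKS

Online rounding for the group Steiner problem loses $\log^{3-o(1)}n$ per group when every marginal must be controlled, and at most $\log^{1+o(1)}n$ when a single known cost function must be controlled. Applications that use only the competitive ratio or the cost guarantee of [Alon et al. 2006], stated in terms of the number of vertices and groups, can substitute Theorems 14 and 15 and lose a factor of $O((\log\log n)^3)$. Applications that use the marginals can substitute Theorem 4, and Theorem 8 shows that this is nearly the best general replacement.

Three questions remain open. We do not know whether the factor $(\log\log n)^3$ between Theorems 4 and 8 can be closed. We do not know whether the same factor can be removed from Theorem 14, which would recover the ratio $O(\log^2n\log k)$ exactly. Finally, Theorem 5 rules out a loss of $O(\log N)$ for bounded marginals, but it leaves open whether that loss is attainable when the costs are known.
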